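\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tc}{\tau_{\mathrm{c}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Necessity of common invariant sets for data-driven safe control\\
of high-degree polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe controllers are designed from noisy data by making one set invariant for
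all systems consistent with the data. This treats a fixed plant as a
time-varying adversary and ignores what could be learned online. We prove that,
for polynomial models of sufficiently high degree, it is nevertheless necessary,
up to arbitrarily small margins in the noise bound and in the safe set. The
setting has an instantaneous noise bound, a compact safe set and a compact convex
input set. For dense data the model class is unchanged, and for arbitrary data
its degree is raised. The result covers every sampled-data controller with finite
sensor precision, whatever its memory. The degree required is polynomial in the
sampling rate and only logarithmic in the precision. If invariance is not
demanded near equilibria, it does not depend on the sampling rate. An example
shows that the logarithm is optimal. For polynomial state feedback we obtain a
sum-of-squares condition that is sufficient and, in the same sense, necessary.
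\end{abstract}

\section{Introduction}

A controller is safe if it keeps the state in a prescribed set at all times.
Since Nagumo \cite{nagumo}, the usual proof of safety has been to exhibit an
invariant subset of that set \cite{blanchini}. When the model is replaced by
noisy data, many systems explain the measurements, and a guarantee has to cover
each of them \cite{informativity}. Luppi, Bisoffi, De Persis and Tesi
\cite{luppi} obtain such a guarantee for input-affine polynomial systems. Their
sum-of-squares (SOS) program returns a feedback and a single set that is
invariant for all consistent systems. We call this a \emph{common invariant set}.
Common certificates also underlie data-driven stabilization \cite{dai,guo} and
reachability-based safety filters \cite{fisac}.

There are two reasons to suspect that a common invariant set is too much to ask.
First, it protects against a plant that switches among the consistent systems in
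response to the input. The real plant is fixed, and each consistent system could
be safe with an invariant set of its own. Second, a controller can go on learning
while it operates, as adaptive safe controllers do \cite{lopez}. Memory is known
to help even in the simultaneous stabilization of linear systems \cite{zeng}.
Thus, when no common invariant set exists, one would like to know whether the
data or the method is at fault.

Known converse results do not answer this question. Converse barrier theorems
\cite{ratschan,bournez}, complete abstractions \cite{liu} and differential games
\cite{ks,cardaliaguet} start from safety against \emph{time-varying}
perturbations, which is the property in doubt. The exact conditions of
\cite{slemma} for linear systems concern the existence of a \emph{common}
quadratic Lyapunov function. Closest in spirit is the theorem of Khargonekar,
Georgiou and Pascoal \cite{kgp} that adaptation does not help to stabilize a
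linear plant with unstructured dynamic uncertainty. Also close are the limits of
feedback for scalar systems with an unknown Lipschitz nonlinearity
\cite{xieguo,xueguo}. From the latter we take the idea of defining the unknown
function only as the state reaches new territory. A polynomial cannot be defined
piece by piece, and a trajectory in $\real^n$ may return to where it has been.
These are the two difficulties that we have to overcome.

\textit{Contribution.}
We show that if a sampled-data controller keeps a state safe for each fixed
consistent system of high enough degree, then that state lies in a common
invariant set (Theorem~\ref{th:main}). The controller may use unlimited memory
and computation. Its inputs are bounded and its sensor has finite precision. The
conclusion loses a small margin in the safe set and, for dense data, a small
margin in the noise bound. For arbitrary data it holds with the same margins for
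the consistent systems of lower degree. Away from equilibria, the degree needed
is proportional to the number of digits of the sensor, however fast the
controller samples. This dependence is optimal: in a planar example, online
learning beats every common invariant set when the sensor error is exponentially
small in the degree, and cannot do so when it is subexponentially small
(Theorem~\ref{th:sharp}). For a polynomial feedback, with a degree threshold that
depends on its gain, the invariant set can be taken polynomial and certified by
SOS (Theorem~\ref{th:sos}). Our constants are polynomial in the problem
parameters for fixed state dimension, but they are large. We make no claim of
necessity for models of low degree.

\textit{Structure.}
Section~\ref{sec:prel} collects facts on polynomials.
Section~\ref{sec:setup} defines the data, the controllers and the invariant sets.
Section~\ref{sec:main} proves necessity, and Section~\ref{sec:example} gives the
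example.

\textit{Notation.}
The Euclidean norm is $|\cdot|$ and the closed unit ball is $\ball$. We write
$z_+=\max\{z,0\}$ and set $\sign 0=1$. The set of SOS polynomials is $\Sigma$.

\section{Preliminaries}\label{sec:prel}

We use the following classical results.

\begin{fact}[Positivstellensatz]\label{fact:psatz}
Let $p,q_1,\dots,q_l$ be polynomials with $p>0$ on $\{q_1\ge0,\dots,q_l\ge0\}$.
Then $p=s_0+\sum_i s_iq_i$ with $s_0,\dots,s_l\in\Sigma$ in each of these cases:
\textup{(i)} $l=1$ and $\{q_1\ge0\}$ is compact \cite{schmudgen};
\textup{(ii)} $N-|x|^2$ has such a representation for some $N$ \cite{putinar}.
\end{fact}

\begin{fact}[Bernstein inequalities]\label{fact:bern}
Let $p$ be a univariate polynomial of degree at most $D$.
\textup{(i)} If $|p|\le1$ on $[-1,1]$, then $|p'(0)|\le D$ \cite{borwein}.
\textup{(ii)} Let $E\subset\real$ be compact with positive logarithmic capacity,
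which holds if $E$ has positive Hausdorff dimension. For each bounded interval
$I$ there is $C=C(E,I)$ with $\sup_I|p|\le C^D\sup_E|p|$ \cite{ransford,mattila}.
\end{fact}

Throughout, $X=R\ball\subset\real^n$ with $R\ge1$. Convolution with Landau's
kernel gives polynomial cutoffs. It will be essential that their error decays
exponentially in the degree while their slope grows only like its square root.

\begin{lemma}\label{lem:cutoff}
Let $Y\subseteq X$ be compact and nonempty, let $0<w\le1$, and let $p\ge4$ be an
integer. Set
\begin{equation}\label{eq:gamma}
\gamma:=2^{n/2}\exp\big(-pw^2/(72R^2)\big).
\end{equation}
There is a polynomial $\chi$ of degree at most $2p$ such that $0\le\chi\le1$ and
$|\nabla\chi|\le2^{n/2}\sqrt p$ on $X$, $\chi\le\gamma$ on $Y$, and
$\chi(x)\ge1-\gamma$ whenever $x\in X$ and $\dist(x,Y)\ge w$.
\end{lemma}

\begin{proof}
Let $P_t(z):=(1-|z|^2)_+^t$. Since $P_{p/2}(z)\le P_p(z/\sqrt2)$, we have
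$\int P_{p/2}\le2^{n/2}\int P_p$. Let $\varphi$ be the probability density
proportional to $P_p(z/(3R))$, and put
\[
\chi(x):=1-\int_{Y+(w/2)\ball}\varphi(x-y)\,dy,\qquad x\in X.
\]
Here $|x-y|\le3R$, so $\chi$ agrees on $X$ with a polynomial of degree at most
$2p$, and $0\le\chi\le1$. Both $\chi$ on $Y$ and $1-\chi$ at distance at least
$w$ from $Y$ are bounded by the mass of $\varphi$ on $\{|z|\ge w/2\}$. This mass
is at most $(1-w^2/(36R^2))^{p/2}\,2^{n/2}\le\gamma$. Finally,
\[
|\nabla P_p(z)|\le2p|z|\exp(-p|z|^2/4)P_{p/2}(z)\le2\sqrt p\,P_{p/2}(z),
\]
so $|\nabla\chi|\le\int|\nabla\varphi|\le2^{n/2}\sqrt p$.
\end{proof}

\section{Consistent systems and common invariant sets}\label{sec:setup}

As in \cite{luppi}, the plant is
\[
\dot x=F_\star(x,u):=A_\star Z(x)+B_\star W(x)u,\qquad x\in\real^n,\ u\in\real^m.
\]
The matrices $A_\star,B_\star$ are unknown. The \emph{dictionary} $(Z,W)$
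consists of known monomials, and we assume that $Z$ contains the constant $1$.
The data are
\[
\dot x^j=F_\star(x^j,u^j)+d^j,\qquad |d^j|\le\varepsilon_0,\qquad j=0,\dots,T-1.
\]
The designer knows a bound $\varepsilon\ge\varepsilon_0$, which is $\sqrt\omega$
in \cite{luppi}. We assume that the matrix with columns $(Z(x^j),W(x^j)u^j)$ has
full row rank. The set of consistent systems
\[
\cC(\varepsilon):=\big\{F(x,u)=AZ(x)+BW(x)u:\
|\dot x^j-F(x^j,u^j)|\le\varepsilon\text{ for all }j\big\}
\]
is then compact and convex. We abbreviate it as $\cC$.

The safe set $\cS\subset\real^n$ is compact, the input set $U\subset\real^m$ is
compact and convex, and both are nonempty. We fix a margin $\delta\in(0,1]$ and
take the ball $X$ large enough to contain $\cS+\delta\ball$ and all the $x^j$.
As in \cite{luppi}, no disturbance acts on the dynamics in closed loop.

\begin{definition}[Controller]
A \emph{controller} with period $\tc\in(0,1]$ and sensor error $\eta\in(0,1]$ is
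a sequence of arbitrary maps $\kappa_j:(\real^n)^{j+1}\to U$. It applies
$u(t)=\kappa_j(y_0,\dots,y_j)$ on $[j\tc,(j+1)\tc)$, where
$|y_j-x(j\tc)|\le\eta$. It \emph{keeps $x_0$ safe} for a class of systems if, for
each system in the class and all such measurements, the solution from $x_0$ stays
in $\cS$ for all $t\ge0$.
\end{definition}

The maps $\kappa_j$ may depend on the data and on $x_0$. They may identify the
plant, probe it and solve any optimization problem online. On the other hand,
there are topological obstructions to continuous safe feedback
\cite{kvalheim,desa}, so the sets with which we compare these controllers are
allowed to be nonsmooth.

\begin{definition}[Common invariant set]\label{def:common}
Let $J$ be compact, possibly empty, and let $r>0$. The set $\cI=J+r\ball$ is
\emph{common invariant off} a set $\cE$ for a family $\cF$ if, whenever
$x\notin\cE$, $\pi\in J$ and $|x-\pi|=\dist(x,J)=r$,
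\begin{equation}\label{eq:nagumo}
\min_{u\in U}\max_{F\in\cF}\ (x-\pi)^\top F(x,u)<0.
\end{equation}
If $\cE=\emptyset$, it is a \emph{common invariant set}.
\end{definition}

This is the strict boundary condition of \cite{luppi} for
$h=\dist(\cdot,J)^2-r^2$. One input has to work for all systems.

We call $\cF$ \emph{admissible} if it is a nonempty compact convex subset of a
finite-dimensional space of maps $X\times U\to\real^n$ that are Lipschitz in $x$
and affine in $u$. We then let $M\ge\max\{2,R\}$ be such that
\begin{equation}\label{eq:M}
|F(x,u)|\le M-1,\qquad |F(x,u)-F(x',u)|\le M|x-x'|
\end{equation}
for all $F\in\cF$, $x,x'\in X$ and $u\in U$. A constant is \emph{moderate} if it
is at most $(M/\delta)^{a}$, where $a$ depends only on $n$. The \emph{rest set}
of $\cF$ is the closed set
\[
\cR:=\big\{x\in X:\ \dist\big(0,\conv\{F(x,u):F\in\cF,\,u\in U\}\big)\le2\delta\big\}.
\]

A common invariant set is sufficient for safety, by the extremal aiming of
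\cite{ks,clss}.

\begin{lemma}\label{lem:suff}
Let $\cI\subset\operatorname{int}X$ be common invariant off a closed set $\cE$
for an admissible $\cF$. There are arbitrarily small $\tc,\eta$ and a memoryless
controller $u=\kappa(y_j)$ with the following property. Every solution of
$\dot x\in\{F(x,u):F\in\cF\}$ that starts in $\cI$ stays in $\cI+2\eta\ball$ as
long as $\dist(x,\cE)\ge1$, and hence forever if $\cE=\emptyset$.
\end{lemma}

\begin{proof}
The pairs $(x,\pi)$ of Definition~\ref{def:common} with $\dist(x,\cE)\ge1/2$ form
a compact set on which \eqref{eq:nagumo} holds. Hence there are $b\in(0,1/2)$ and
$v>0$ with the following property. If $|\dist(y,J)-r|\le2b$,
$\dist(y,\cE)\ge1/2$ and $\pi\in J$ is nearest to $y$, then some $\kappa(y)\in U$
satisfies
\[
(x-\pi)^\top F(x,\kappa(y))\le-v|x-\pi|<0
\quad\text{for all }F\in\cF\text{ and }|x-y|\le2b.
\]
Define $\kappa$ arbitrarily elsewhere. Take $\tc\le b/M$ and
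$\eta\le\min\{b,v\tc/2\}$, and suppose that $x\in\cI$ at a sampling instant. If
$\dist(x,J)\le r-b$, the state stays in $\cI$ until the next one. Otherwise
$|x-\pi|$ starts at no more than $r+2\eta$ and decreases at rate at least $v$, so
it is at most $r$ at the next one.
\end{proof}

The converse rests on a property of the instantaneous noise bound: consistent
systems can be glued together with weights that depend on the state.

\begin{definition}[Patchwork]
Let $\cF_\delta:=\{F+d:F\in\cF,\ d\in\delta\ball\}$. A \emph{patchwork of degree
$k$} of $\cF$ is a finite sum $G(x,u)=\sum_i\chi_i(x)F_i(x,u)$, where
$F_i\in\cF_\delta$ and the $\chi_i$ are polynomials of degree at most $k$ that
are nonnegative on $X$ and sum to $1$.
\end{definition}

Define the radius of the consistent set by
\[
\rho:=\max\{|F(x,u)-F_\star(x,u)|:\ F\in\cC,\ x\in X,\ u\in U\}.
\]
We compare $\cC$ with a set $\cC^+$ in either of two settings, each with an
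integer $k$ and an admissible family $\cF$.
\begin{itemize}
\item[(A)] \emph{Enlarged dictionary.} The set $\cC^+$ consists of the systems
consistent with the data for the bound $\varepsilon+\delta$, in the dictionary
obtained by multiplying $Z$ and $W$ by all monomials of degree at most $k$. Here
$\cF:=\cC$.
\item[(B)] \emph{Same dictionary.} The vector $Z$ already contains all monomials
of degree at most $k$, $W$ is arbitrary, and
$\cC^+:=\cC(\varepsilon_0+\rho+\delta)$. Here $\cF:=\{F_\star+d:d\in\rho\ball\}$.
\end{itemize}

\begin{lemma}\label{lem:data}
\textup{(i)} In both settings, every patchwork of degree $k$ of $\cF$ belongs to
$\cC^+$, and $\{F(x,u):F\in\cC\}\subseteq\{F(x,u):F\in\cF\}$ on $X\times U$.

\textup{(ii)} Fix the dictionary. If the sequence $(x^j,u^j,d^j)_{j\ge0}$ is
dense in $X\times U\times\varepsilon_0\ball$, then
$\varepsilon_0+\rho\to\varepsilon$ as $T\to\infty$.
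\end{lemma}

\begin{proof}
(i) The residual $\dot x^j-G(x^j,u^j)$ is a convex combination of the residuals
of the $F_i$, because $x^j\in X$. These have norm at most $\varepsilon+\delta$ in
(A) and at most $\varepsilon_0+\rho+\delta$ in (B). In (A), $G$ lies in the
enlarged dictionary. In (B), $G-F_\star$ is a polynomial drift of degree at most
$k$. The inclusion follows from the definitions.

(ii) The sets $\cC$ are compact and decrease with $T$. A system in their
intersection satisfies $|F-F_\star-d|\le\varepsilon$ on $X\times U$ for every
$d\in\varepsilon_0\ball$, that is, $|F-F_\star|\le\varepsilon-\varepsilon_0$. So
$\limsup\rho\le\varepsilon-\varepsilon_0$. Constant perturbations of $F_\star$
show that $\rho\ge\varepsilon-\varepsilon_0$.
\end{proof}

The hypothesis of (ii) holds almost surely for independent samples from a
distribution with full support. For $T$ large, setting (B) then has
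\begin{equation}\label{eq:sandwich}
\cC(\varepsilon)\subseteq\cC^+\subseteq\cC(\varepsilon+2\delta).
\end{equation}
In (B), the constant $M$ depends on the dictionary only through $\rho$, so one
may first choose $k$ and then collect enough data. Also, $\cR$ consists of the
near-equilibria of the plant, where $\min_{u\in U}|F_\star(x,u)|\le\rho+2\delta$.

\section{Necessity of common invariant sets}\label{sec:main}

The proof has two steps. We first show that, outside a common invariant set, a
time-varying adversary can force a certain function $V$ to increase. The state
then never returns to where it has been, and we use this to replace the adversary
by one fixed polynomial system. The first step removes balls from the safe set
one at a time, in the manner of the patchy vector fields of \cite{ancona}. Put
\[
r:=\frac{\delta}{8M},\qquad \alpha:=\frac{r\delta}{24M},\qquad
J_0:=\cS+\frac\delta2\ball.
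\]

\begin{lemma}\label{lem:escape}
Let $\cF$ be admissible and $\cE\subseteq X$. There are a moderate constant
$\Gamma\ge1/\delta$ and a compact set $J\subseteq J_0$ such that $J+r\ball$ is
common invariant off $\cE$ and the following holds. For each
$x_0\in J_0\setminus J$ there are $F_1,\dots,F_N\in\cF_\delta$ and $C^1$
functions $V_1,\dots,V_N$, with $|\nabla V_i|\le\Gamma$ on $X$, such that
$V:=\max_iV_i$ vanishes at $x_0$. Moreover, if $x\in J_0$ and $V_i(x)=V(x)\ge0$,
then
\begin{equation}\label{eq:gain}
\nabla V_i(x')^\top F_i(x',u)\ge4
\quad\text{for all }x'\in x+\alpha\ball,\ u\in U,
\end{equation}
and $x+\alpha\ball\subseteq a+2r\ball$ for some $a\in X\setminus\cE$.
\end{lemma}

\begin{proof}
Suppose that $J_{i-1}$ has been defined. If $J_{i-1}+r\ball$ is common invariant
off $\cE$, stop. Otherwise \eqref{eq:nagumo} fails at a pair $(a_i,\pi_i)$ with
$a_i\notin\cE$. Let $\nu_i:=(a_i-\pi_i)/r$. The function $\nu_i^\top F(a_i,u)$ is
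affine in $u$ and in $F$ separately. By the minimax theorem, one $F\in\cF$ has
$\nu_i^\top F(a_i,u)\ge0$ for all $u\in U$. Set $F_i:=F+\delta\nu_i$ and
\[
o_i:=\tfrac12(a_i+\pi_i),\qquad
z_i(x):=|x-o_i|^2-\tfrac14r^2-\alpha^2,\qquad
J_i:=J_{i-1}\cap\{z_i\ge0\}.
\]
For $j>i$ we have $\pi_j\in J_i$ and $|\pi_j-o_j|=r/2$. Hence
\[
|o_i-o_j|\ge\sqrt{r^2/4+\alpha^2}-r/2\ge\alpha^2/(2r).
\]
All $o_i$ lie in $X$, so the process stops after $N\le(1+4Rr/\alpha^2)^n$ steps,
which is a moderate number. Put $J:=J_N$.

Let $\psi(z):=z+Nr^2(z_+/\alpha^2)^2$, so that $\psi'\ge1$. Define
\[
\hat V_i:=-ir^2-\psi(z_i),\qquad \hat V:=\max_i\hat V_i.
\]
Since $z_i>-r^2$, we have $\hat V_i<-(i-1)r^2$ everywhere. Where $z_i<0$, we have
$\hat V_i>-ir^2$. In particular $\hat V(x_0)>-Nr^2$.

Let $x\in J_0$ and $\hat V_i(x)=\hat V(x)\ge\hat V(x_0)$. If $z_j(x)<0$ for some
$j<i$, then $\hat V_j(x)>-(i-1)r^2>\hat V_i(x)$, which is impossible. Thus
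$x\in J_{i-1}$, and so $|x-a_i|\ge r$. Also $\psi(z_i(x))<Nr^2$, so
$z_i(x)\le\alpha^2$. The parallelogram law gives
\[
|x-\pi_i|^2=2|x-o_i|^2+\tfrac12r^2-|x-a_i|^2\le2(z_i(x)+\alpha^2)\le4\alpha^2.
\]
Every $x'\in x+\alpha\ball$ therefore has $|x'-\pi_i|\le3\alpha$ and
$|x'-a_i|\le2r$. Since $o_i-x'=\frac r2\nu_i+(\pi_i-x')$,
\[
(o_i-x')^\top F_i(x',u)\ge\frac r2(\delta-2Mr)-3\alpha M=\frac{r\delta}4 .
\]
Hence $\nabla\hat V_i(x')^\top F_i(x',u)\ge r\delta/2$. The functions
$V_i:=8(\hat V_i-\hat V(x_0))/(r\delta)$ satisfy \eqref{eq:gain}, and their
gradients have a moderate bound on $X$.
\end{proof}

We now build the fixed system. The two cases of the next lemma correspond to
\begin{align}
\cE&=\emptyset, & k&\ge c\,\tc^{-4}\big(1+\log(1/\eta)\big),\tag{a}\label{case:a}\\
\cE&=\cR, & k&\ge c\,\big(1+\log(1/\eta)\big).\tag{b}\label{case:b}
\end{align}

\begin{lemma}\label{lem:real}
Let $\cF$ be admissible. There is a moderate constant $c$ with the following
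property. Assume \eqref{case:a} or \eqref{case:b}, and let $J$ be given by
Lemma~\ref{lem:escape}. If $x_0\notin J$, then no controller with period $\tc$
and sensor error $\eta$ keeps $x_0$ safe for the patchworks of degree $k$ of
$\cF$.
\end{lemma}

\begin{proof}
We may assume that $x_0\in\cS$. Fix a controller, and take $V_i,F_i,\Gamma$ from
Lemma~\ref{lem:escape}. Let $\tau:=\alpha/M$. Put $\tau_*:=\min\{\tau,\tc\}$ in
case \eqref{case:a} and $\tau_*:=\tau$ in case \eqref{case:b}. Set
\[
Q:=\Gamma M,\qquad \beta:=\frac{\tau_*}{16M(Q+1)^2},\qquad
\theta:=\frac{\beta}{Q+2},\qquad w:=\frac{\theta}{4\Gamma}.
\]
The integer $p$ of Lemma~\ref{lem:cutoff} is chosen in Step~5. Until then we only
use that $\gamma$ in \eqref{eq:gamma} is at most $1/(16Q)$. All patchworks are
bounded by $M$ on $X\times U$.

\smallskip
\emph{Step 1: the construction.}
We construct times $0=t_0<t_1<\cdots$, patchworks $G_l$ and a path $\xi$ with
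$\xi(0)=x_0$ and $\dot\xi=G_l(\xi,u)$ on $[t_l,t_{l+1}]$. The input $u$ is the
one that the controller produces from the measurements $y_j=\xi(j\tc)$. Write
$\xi_l:=\xi(t_l)$. Each $t_l$ will be a \emph{record time} of
$\Phi(t):=V(\xi(t))-t$, meaning that
\begin{equation}\label{eq:record}
V(\xi(t'))\le V(\xi_l)-(t_l-t')\quad\text{for }0\le t'\le t_l .
\end{equation}
In particular $V(\xi_l)\ge t_l\ge0$. If $\xi_l\notin J_0$, we stop. Otherwise
choose $i_l$ with $V_{i_l}(\xi_l)=V(\xi_l)$. Put $G_0:=F_{i_0}$ and, for $l\ge1$,
\[
G_l:=(1-\chi_l)G_{l-1}+\chi_lF_{i_l},
\]
where $\chi_l$ is the cutoff of Lemma~\ref{lem:cutoff} for the past path
$Y_l:=\xi([0,t_l])$. Thus, on $X\times U$,
\begin{equation}\label{eq:close}
|G_l-G_{l-1}|\le2M\gamma\ \text{ if }x\in Y_l,\qquad
|G_l-F_{i_l}|\le2M\gamma\ \text{ if }\dist(x,Y_l)\ge w.
\end{equation}
Continue $\xi$ with $G_l$ on $[t_l,t_l+\tau]$. It stays in
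$\xi_l+\alpha\ball\subset X$. We will prove by induction that
\begin{equation}\label{eq:progress}
V(\xi(t))\ge V(\xi_l)-Q\theta+3(t-t_l-\theta)
\quad\text{for }t\in[t_l+\theta,t_l+\tau].
\end{equation}
For $l=0$ this follows from \eqref{eq:gain}. Step~2 chooses $t_{l+1}$ from
\eqref{eq:progress}. Steps~3 and~4 prove \eqref{eq:progress} for $l\ge1$.

\smallskip
\emph{Step 2: the next time.}
By \eqref{eq:progress}, $\Phi(t_l+\tau)-\Phi(t_l)\ge2\tau-(Q+3)\theta\ge\tau$.
The running maximum of $\Phi$ equals $\Phi(t_l)$ at $t_l$, is $(Q+1)$-Lipschitz,
and is locally constant off the record times. So the record times in
$[t_l,t_l+\tau]$ have measure at least $\tau/(Q+1)$. In case \eqref{case:a}, at
most $3\tau/\tau_*$ sampling instants lie within $\beta$ of this interval. Their
$\beta$-neighborhoods have total measure at most
$6\beta\tau/\tau_*<\tau/(2(Q+1))$. We can therefore choose a record time
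$t_{l+1}$ with
\begin{equation}\label{eq:gap}
\frac{\tau}{2(Q+1)}\le t_{l+1}-t_l\le\tau
\end{equation}
which, in case \eqref{case:a}, is farther than $\beta$ from every sampling
instant. We discard the path after $t_{l+1}$. By causality this does not alter
the input before $t_{l+1}$.

\smallskip
\emph{Step 3: the path keeps moving while the system changes.}
Let $l\ge1$ and $\xi_l\in J_0$. We claim that there is $q\in\real^n$ with
\begin{equation}\label{eq:direction}
|q|\le\Gamma,\qquad q^\top\dot\xi(t)\ge\tfrac12
\quad\text{for almost all }t\in[t_l-\beta,t_l+\beta].
\end{equation}
On this interval $\xi$ lies in $\Omega:=\xi_l+M\beta\ball\subseteq\xi_l+\alpha\ball$.

In case \eqref{case:b}, $\Omega\subseteq a+2r\ball$ for some
$a\in X\setminus\cR$. By separation, a unit vector $\nu$ satisfies
$\nu^\top F(a,u)\ge2\delta$ for all $F\in\cF$ and $u\in U$. Every patchwork $G$
then has $\nu^\top G\ge2\delta-\delta-2Mr\ge\delta/2$ on $\Omega\times U$. Take
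$q:=\nu/\delta$.

In case \eqref{case:a}, the input has a constant value $\bar u$ on the interval.
Take $q:=\nabla V_{i_l}(\xi_l)$. Since $V_{i_l}\le V$ with equality at $\xi_l$,
differentiating \eqref{eq:record} from the left gives
$q^\top G_{l-1}(\xi_l,\bar u)\ge1$. For $x\in\Omega$ and $t'\le t_{l-1}$,
\eqref{eq:record} and \eqref{eq:gap} give
\[
V(x)-V(\xi(t'))\ge\frac{\tau}{2(Q+1)}-Q\beta\ge\beta\ge\Gamma w.
\]
So $\Omega$ is at distance at least $w$ from $\xi([0,t_{l-1}])$. By
\eqref{eq:close}, or by definition if $l=1$, we have
$|G_{l-1}-F_{i_{l-1}}|\le2M\gamma$ on $\Omega\times U$. For $x\in\Omega$ it
follows that
\[
q^\top G_{l-1}(x,\bar u)\ge1-4Q\gamma-QM\beta\ge\tfrac12,\qquad
q^\top F_{i_l}(x,\bar u)\ge4-QM\beta\ge\tfrac12 .
\]
On the interval, $\dot\xi$ is a convex combination of these two fields. This
proves \eqref{eq:direction}.

\smallskip
\emph{Step 4: the path does not return.}
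We claim that $\dist(\xi(t),Y_l)>w$ on $[t_l+\theta,t_l+\tau]$. As long as this
holds, \eqref{eq:gain} and \eqref{eq:close} show that $V_{i_l}(\xi)$ increases at
rate at least $4-2Q\gamma\ge3$. On $[t_l,t_l+\theta]$ it loses at most $Q\theta$.
So \eqref{eq:progress} holds up to and including the first time $t$ at which the
claim fails. At that time, pick $t'\le t_l$ with $|\xi(t)-\xi(t')|\le w$. If
$t-t'\le\beta$, then \eqref{eq:direction} gives
\[
\Gamma w\ge q^\top(\xi(t)-\xi(t'))\ge\theta/2 .
\]
If $t-t'>\beta$, then \eqref{eq:record} and \eqref{eq:progress} give
\[
\Gamma w\ge V(\xi(t))-V(\xi(t'))\ge t-t'-(Q+1)\theta>\theta .
\]
Both contradict $\Gamma w=\theta/4$. This proves the claim and
\eqref{eq:progress}.

\smallskip
\emph{Step 5: one fixed system explains all the measurements.}
We have $t_l\le V(\xi_l)\le H:=2R\Gamma$. By \eqref{eq:gap}, the construction
stops at an index $L\le\bar L:=2(Q+1)H/\tau$, and $\dist(\xi_L,\cS)>\delta/2$.
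The numbers $H$ and $\bar L$ are moderate and do not depend on $p$. The system
$G:=G_{L-1}$ is a patchwork of degree at most $2p\bar L$. Each update adds at
most $2M\cdot2^{n/2}\sqrt p$ to the bound on the Lipschitz constant, so on $X$
that of $G$ is at most
\[
\Lambda:=M+2M\bar L\,2^{n/2}\sqrt p .
\]
For $t\in[t_l,t_{l+1}]$, the point $\xi(t)$ belongs to $Y_j$ for all $j>l$. By
\eqref{eq:close}, $|\dot\xi-G(\xi,u)|\le2M\bar L\gamma$ almost everywhere on
$[0,t_L]$. Let $x$ solve $\dot x=G(x,u(t))$, $x(0)=x_0$, with the same input
signal. While $x$ remains in $X$, Gronwall's inequality gives
\[
|x(t)-\xi(t)|\le2M\bar LH\gamma\exp(\Lambda H)
\le\exp\big(c_1\sqrt p-p\,\tau_*^2/c_1\big)
\]
for a moderate $c_1$. Take
$p:=\lceil c_2(\tau_*^{-4}+\tau_*^{-2}\log(1/\eta))\rceil$ with a sufficiently
large moderate $c_2$. Then $\gamma\le1/(16Q)$, and the last bound is at most
$\eta\delta/4$. Since $\xi$ stays within $\delta/2+\alpha$ of $\cS$, the solution
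$x$ does remain in $X$ on $[0,t_L]$.

The values $y_j=\xi(j\tc)$ are thus allowed measurements of $x$, and from them
the controller produces $u$. So $x$ is a closed-loop solution for the fixed system
$G$, and $x(t_L)\notin\cS$. Finally, $1/\tau$ is moderate, and
$\tau_*\ge\tau\tc$ in case \eqref{case:a}. Hence $2p\bar L\le k$ in both cases,
for a suitable moderate $c$.
\end{proof}

We can now state the main result.

\begin{theorem}[Necessity of a common invariant set]\label{th:main}
Under the assumptions of Section~\ref{sec:setup}, consider setting \textup{(A)}
or \textup{(B)}, and let $M$ and $\cR$ be those of its family $\cF$. There is a
moderate constant $c$ such that the following hold.
\begin{itemize}
\item[\textup{(a)}] There is a common invariant set $\cI\subseteq\cS+\delta\ball$
for $\cC$ that contains every state kept safe for $\cC^+$ by some controller with
\[
k\ge c\,\tc^{-4}\big(1+\log(1/\eta)\big).
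\]
One memoryless controller, with sufficiently small period and sensor error, keeps
all solutions from $\cI$ in $\cS+\delta\ball$ for all systems in $\cC$.
\item[\textup{(b)}] There is a set $\cI'\subseteq\cS+\delta\ball$, common
invariant off $\cR$ for $\cC$, that contains every state kept safe for $\cC^+$ by
some controller, of any period, with
\[
k\ge c\,\big(1+\log(1/\eta)\big).
\]
If $\cR$ does not meet $\cS+\delta\ball$, then $\cI'$ is a common invariant set.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:escape} with $\cE=\emptyset$ for (a) and with $\cE=\cR$ for
(b). The set $J+r\ball$ lies in $\cS+\frac34\delta\ball$. It is common invariant
off $\cE$ for $\cF$, and hence for $\cC$ by Lemma~\ref{lem:data}(i). By the same
lemma, a controller that keeps $x_0$ safe for $\cC^+$ does so for all patchworks
of degree $k$. Then $x_0\in J$ by Lemma~\ref{lem:real}. The memoryless controller
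is given by Lemma~\ref{lem:suff} for $\cF$.
\end{proof}

For dense data, \eqref{eq:sandwich} makes the comparison tight. Whatever a
controller covered by (a) can guarantee at the noise bound $\varepsilon+2\delta$,
a common invariant set guarantees at the bound $\varepsilon$, with the safe set
enlarged by $\delta$.

\begin{remark}
The theorem concerns what can be guaranteed before operation starts. Online
learning may later reveal that the plant is benign, and the certified set may then
grow. Under the hypotheses of the theorem, this cannot be promised in advance.
The rest set appears in (b) because a fast controller could stop the state during
the transition from $G_{l-1}$ to $F_{i_l}$. We make no claim at those points when
the sampling rate is unrestricted.
\end{remark}

\begin{remark}
The sensor error serves only to hide the tails of polynomial cutoffs. If the
weights of a patchwork may be any $C^\infty$ functions, we can take $\chi_l=0$ on
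$Y_l$ and $\chi_l=1$ at distance at least $w$. Then $x=\xi$ in Step~5. So
Lemma~\ref{lem:real} holds for smooth patchworks with $\cE=\emptyset$, any period
and \emph{exact} measurements. This applies, for instance, to an unknown smooth
drift of which only a uniform bound is known.
\end{remark}

We return to the design problem of \cite{luppi}. There the controller is a
polynomial $u=K(x)$, applied in continuous time with exact measurements, and the
invariant set is $\{h\le0\}$ for a polynomial $h$. This set must contain a given
set $\cL=\{\lambda\le0\}$ and respect constraints $\sigma_i\le0$, where $\lambda$
and the finitely many $\sigma_i$ are polynomials. Regard the entries of $(A,B)$ as
further indeterminates, and put
\[
e_j(A,B):=\varepsilon^2-|\dot x^j-AZ(x^j)-BW(x^j)u^j|^2 .
\]
Consider the conditions
\begin{equation}\label{eq:sos}
\begin{gathered}
\varsigma\lambda-h\in\Sigma,\qquad s_ih-\sigma_i\in\Sigma\ \text{ for all }i,\\
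-1-\nabla h^\top(AZ+BWK)-\ell h-\textstyle\sum_j\mu_je_j\in\Sigma .
\end{gathered}
\end{equation}
The unknowns $h,\varsigma,s_i$ are polynomials in $x$, the unknowns $\ell,\mu_j$
are polynomials in $(x,A,B)$, and $\varsigma,s_i,\mu_j\in\Sigma$.

\begin{theorem}[Necessity of an SOS certificate]\label{th:sos}
Let $K$ be a polynomial feedback.
\begin{itemize}
\item[\textup{(i)}] If \eqref{eq:sos} is feasible, then for every system in $\cC$
the closed-loop solutions from $\cL$ satisfy $\sigma_i\le0$ for all $i$, on their
whole interval of existence.
\item[\textup{(ii)}] Consider setting \textup{(A)}, or setting \textup{(B)} with
$K(X)\subseteq U$. Let $M$ satisfy \eqref{eq:M} for the closed-loop fields
$F(x,K(x))$, $F\in\cF$, and let $k$ be at least the corresponding moderate
constant $c$ of Lemma~\ref{lem:real}. Suppose that all $\sigma_i$ are negative on
$\cS+\delta\ball$. If, for each system in $\cC^+$, the closed-loop solutions from
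$\cL$ stay in $\cS$, then \eqref{eq:sos} is feasible with the same $K$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The first line of \eqref{eq:sos} gives
$\cL\subseteq\{h\le0\}\subseteq\{\sigma_i\le0\}$. The second gives $\dot h\le-1$
on $\{h=0\}$ for every system in $\cC$, so $\{h\le0\}$ is invariant.

(ii) The closed-loop fields form an admissible family with a one-point input set.
Its patchworks are the closed loops of patchworks of $\cF$. Apply
Lemmas~\ref{lem:escape} and~\ref{lem:real} to it, in case \eqref{case:a} with
$\tc=\eta=1$. With Lemma~\ref{lem:data}(i), we obtain $\cL\subseteq J\subseteq J_0$
such that $J+r\ball$ is a common invariant set for the closed loops of $\cC$. If
$J$ is empty, take $h=1$ and go to the last paragraph.

By compactness there are $b\in(0,r/2)$ and $v>0$ such that
\[
2(x-\pi)^\top F(x,K(x))\le-2v
\]
whenever $F\in\cC$, $|\dist(x,J)-r|\le2b$ and $\pi\in J$ is nearest to $x$. The
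function $\dist(\cdot,J)^2-r^2$ is locally Lipschitz, with gradient $2(x-\pi)$
almost everywhere. Mollify it, and approximate the result by a polynomial in
$C^1(2R\ball)$. If both approximations are fine enough, we obtain a polynomial
$h$ which, on $2R\ball$, is negative where $\dist(x,J)\le r-b$, is positive where
$\dist(x,J)\ge r+b$, and satisfies $\nabla h^\top F(x,K(x))<-v$ for all $F\in\cC$
where $|\dist(x,J)-r|\le b$. Add to $h$ a high power of $|x|^2/(2R^2)$. This term
is nonnegative, is as small as we wish in $C^1(X)$, and dominates outside
$2R\ball$. So the three properties now hold on $\real^n$. Multiply $h$ by $1/v$.

Now $h<0$ on the compact set $\cL$, and all $\sigma_i$ are negative on the compact
set $\{h\le0\}\subseteq\cS+\delta\ball$. Fact~\ref{fact:psatz}(i) gives the first
line of \eqref{eq:sos}. The polynomial $-1-\nabla h^\top(AZ+BWK)$ is positive
where $h\ge0$, $-h\ge0$ and all $e_j\ge0$. The set $\{\sum_je_j\ge0\}$ is compact
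in $(A,B)$ by the rank condition. Applying Fact~\ref{fact:psatz}(i) to it and to
$\{-h\ge0\}$, and adding the results, we verify the hypothesis of
Fact~\ref{fact:psatz}(ii) in the variables $(x,A,B)$. This gives the second line,
with $\ell$ the difference of the multipliers of $h$ and $-h$.
\end{proof}

\begin{remark}
Conditions \eqref{eq:sos} use the consistent set itself. The program of
\cite{luppi} first encloses it in a matrix ellipsoid, which is much cheaper
computationally. We do not claim that this enclosure is lossless, and we give no
bound on the degrees in \eqref{eq:sos}.
\end{remark}

\section{Example: passing through a gate}\label{sec:example}

We show that the dependence on $\eta$ in Theorem~\ref{th:main}(b) has the right
order. Consider
\[
\dot x_1=10-x_1,\qquad \dot x_2=x_1u,\qquad U=[-1,1],
\]
with initial state $\bar x=(-10,0)$, ball $X=20\ball$ and safe set
\[
\cS=\{x:\ -11\le x_1\le12,\ |x_2|\le\tfrac1{200}+|x_1|\}.
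\]
The state must cross a narrow gate at $x_1=0$, where the input has no effect. To
succeed, a controller has to know the model error near the gate before it gets
there.

Let $Z$ and $W$ consist of all monomials of degree at most $D\ge1$. Take
$\varepsilon_0=0$ and $\varepsilon=3/4$, and take data in $X\times U$ with full
row rank and $\rho\le1$. Such data exist by Lemma~\ref{lem:data}(ii).

\begin{theorem}[Exponential threshold]\label{th:sharp}
There are constants $0<c_-<c_+$ such that the following hold for all large $D$
and all such data.
\begin{itemize}
\item[\textup{(i)}] No common invariant set for $\cC$ within $\cS+10^{-3}\ball$
contains $\bar x$. No controller with $\eta\ge\exp(-c_-D)$ keeps $\bar x$ safe for
$\cC$, whatever its period.
\item[\textup{(ii)}] Some controller with $\eta=\exp(-c_+D)$ keeps $\bar x$ safe
for $\cC$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\delta=10^{-3}$ and $\cF=\{F_\star+d:|d|\le1/2\}$. This family and its
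patchworks of degree $D$ lie in $\cC$, and its rest set lies in $\{x_1\ge9\}$.
Suppose that a set within $\cS+\delta\ball$ contains $\bar x$ and is common
invariant off $\cR$ for $\cF$. By Lemma~\ref{lem:suff}, some controller keeps the
state within $2\delta$ of $\cS$ while $x_1\le0$, against every signal $d(t)$ with
$|d|\le1/2$. Take $d=0$ until $x_1=-1/2$. Afterwards take $d=(0,\pm1/2)$, with the
sign that $x_2$ has at that moment. When $x_1=0$,
\[
|x_2|\ge\int_{-1/2}^0\frac{1/2-|s|}{10-s}\,ds\ge\frac1{84}>\frac1{200}+4\delta,
\]
a contradiction. This proves the first assertion. It also shows that $\bar x$ is
not in the set $J$ of Lemma~\ref{lem:escape} for $\cE=\cR$. The second assertion
follows from case \eqref{case:b} of Lemma~\ref{lem:real}, whose constant does not
depend on $D$.

(ii) Put $\eta=\tc^2$ with $\tc$ small. Below, $C$ and the constants in $O(\cdot)$
are absolute. Every $F\in\cC$ has $|F-F_\star|\le1$ on $X\times U$. Hence
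$9-x_1\le\dot x_1\le11-x_1$, and by Fact~\ref{fact:bern}(i) $F$ is
$O(D)$-Lipschitz in $x$ on $19\ball$. The controller has three phases.

\emph{Identification.}
Let $E:=\{\sum_{i\ge1}b_i10^{-i}:b_i\in\{0,1\}\}$, which has Hausdorff dimension
$\log2/\log10$. Put
\[
P:=\{(-10+a+2b,\ b/20):\ a,b\in E\}.
\]
If two pairs $(a,b)$ first differ in digit $i$, their values of $a+2b$ differ by
at least $\frac23 10^{-i}$, and their values of $b$ differ by at most
$\frac{10}9 10^{-i}$. So $P$ lies on the graph of a $\frac1{10}$-Lipschitz
function $\phi:\real\to[0,\frac1{180}]$, over $[-10,-9]$, and $\bar x\in P$. Since
$P$ is an invertible affine image of $E\times E$, applying
Fact~\ref{fact:bern}(ii) in each variable gives
\begin{equation}\label{eq:bw}
\sup_X|p|\le C^D\sup_P|p|\quad\text{whenever }\deg p\le D .
\end{equation}

Write the current measurement as $y=(y^{(1)},y^{(2)})$. Until $y^{(1)}\ge-8$,
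apply $u=\sign(y^{(2)}-\phi(y^{(1)}))$. In this phase the derivative of
$x_2-\phi(x_1)$ has the sign of $-u$ and magnitude between $3$ and $14$. Therefore
$|x_2-\phi(x_1)|=O(\tc)$, and both inputs $\pm1$ occur in every $O(1)$ consecutive
samples. Each point of $P$ is thus within $O(\tc)$ of a sample with input $1$ and
of a sample with input $-1$. Moreover,
\[
F(y_j,u(j\tc))=(y_{j+1}-y_j)/\tc+O(D\tc).
\]
At the end of the phase, the controller selects any $\hat F\in\cC$ that could have
produced its measurements. The same estimate holds for $\hat F$, so
$|\hat F-F|=O(D\tc)$ on $P\times\{-1,1\}$. By \eqref{eq:bw} and affinity in $u$,
\begin{equation}\label{eq:id}
|\hat F-F|\le C^D\tc\quad\text{on }X\times U,
\end{equation}
after increasing $C$.

\emph{Crossing.}
The controller plans a path for $\hat F$ from the last measurement, which has
$y^{(1)}\in[-8,-7.9]$ and $|y^{(2)}|\le\frac1{100}$. The orbit of
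$\hat F(\cdot,0)$ through the origin is a graph over $[-8,3]$ with slope at most
$1/6$ in magnitude. On $-8\le x_1\le-2$, a constant input $\pm1$ moves $x_2$ in
either chosen direction with $|dx_2/dx_1|\ge(|x_1|-1)/19$. Since
$\int_2^{7.9}(s-1)/19\,ds>1$, one of these inputs reaches that orbit before
$x_1=-2$. The plan then uses $u=0$ until $x_1=3$. It lasts less than two time units
and stays in the cone $|x_2|\le|x_1|/6$. Its $\frac1{400}$-neighborhood therefore
lies in $\cS$.

Apply the planned input, with its switching and final times rounded to sampling
instants. By \eqref{eq:id} and Gronwall's inequality, the state stays within
$C^D\tc$ of the plan, after increasing $C$ again. For $\tc=\exp(-c_+D/2)$ with
$c_+$ large, this is less than $\frac1{400}$.

\emph{Holding.}
Now $x_1\ge2$ and $|x_2|\le1$. Apply $u=-\sign y^{(2)}$ from then on. The
coordinate $x_1$ stays in $[2,11]$, where $\dot x_2$ has the sign of $u$. Hence
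$|x_2|\le1$ forever, and the state remains in $\cS$.
\end{proof}

Part (ii) also shows that some restriction on the controller is needed in
Theorem~\ref{th:main}. However large the degree, a sufficiently fast and precise
controller can extrapolate the polynomial and do better than every common
invariant set.

\section{Conclusions}

We asked whether a set that is invariant for all consistent systems is only a
convenient certificate or is forced by the data. For an instantaneous noise bound
and polynomial models of high degree it is forced, up to small margins, even for
sampled-data controllers that learn online with a sensor of finite precision. The
reason is that a worst-case trajectory never revisits a region in which the
controller has learned the dynamics. Away from equilibria, escaping this limit
requires a number of sensor digits proportional to the degree, and the example
shows that this many can suffice. For polynomial feedback, the same argument makes
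an SOS condition necessary. It remains open to find the best dependence of the
degree on the margin, and to determine what arbitrarily fast controllers can gain
near equilibria.

\end{document}
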